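\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\LG}{\mathcal{L}}
\newcommand{\LA}{\mathcal{A}}
\newcommand{\SO}{\mathit{SO}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Cumulative B-Splines on Lie Groups:\\ A Third-Order Barrier and a Full-Order Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cumulative B-splines are a standard model for continuous-time trajectories on Lie groups. In a vector space, splines of order $k$ with knot spacing $h$ approximate a smooth curve with error $\bigO(h^k)$. We prove that this fails on non-commutative groups. If the body velocity $\omega$ of a smooth curve does not everywhere commute with $\dot\omega$, the smallest maximum error of a uniform cumulative B-spline is of exact order $h^3$ for every $k\ge4$, and we determine the constant. A third-order lower bound also holds on the longest segments of non-uniform splines. On $\SO(3)$ and $\SE(3)$ these bounds cover all control points. On other matrix groups, consecutive control points must lie within a fixed distance.

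We then remove the barrier. For every $k\ge4$, simple knots with bounded ratios of adjacent spacings, and nearby control points, we construct an equivariant $C^{k-2}$ spline that uses $k$ control points per segment and has approximation order $k$. It equals the usual spline when the increments commute. After a precomputation per segment, its value, velocity and acceleration cost $\bigO(k)$ matrix operations. For cubic splines, three additional commutator factors suffice on any simple knots.
\end{abstract}

\section{Introduction}

Calibration, odometry and motion planning often describe a moving body by a smooth function of time with values in a group of poses. The cumulative B-spline is widely used for this purpose: it is local, it is independent of the choice of frames, and its derivatives can be compared directly with inertial measurements. Sommer, Usenko, Schubert, Demmel and Cremers~\cite{sommer20} showed that these derivatives can be evaluated at a cost linear in the order $k$, which makes high orders affordable. This raises the question of what a higher order buys. In $\R^d$, each increase of $k$ gains one power of the knot spacing $h$ in accuracy.

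On a non-commutative group, we find that this gain stops at $k=3$. The product of exponentials adds a ripple of size $h^3[\omega,\dot\omega]$ to the trajectory. On each segment the ripple is a polynomial of degree $2k-2$, whereas moving the control points changes the curve, to leading order, by a polynomial of degree $k-1$. No optimizer can therefore remove it. Each time derivative amplifies the ripple by $1/h$, so it matters most for inertial residuals. The same analysis shows how to avoid it: an exponential whose weight has high degree needs a correspondingly small generator.

Our contributions are these:
\begin{itemize}
\item A lower bound of order $h^3|[\omega,\dot\omega]|$ for cumulative B-splines of every order $k\ge3$, on each segment whose length $h$ is small and not exceeded by its neighbors (Theorem~\ref{th:barrier}). Control points are unrestricted on $\SO(3)$ and $\SE(3)$, and have increments below a fixed bound on other groups.
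\item The exact asymptotic error constants for uniform knots and $k\ge4$ (Theorem~\ref{th:exact}). They separate the joint $\SE(3)$ representation from the split one by a difference in convergence order (Corollary~\ref{co:split}).
\item A spline of approximation order $k$ with the support, smoothness and equivariance of the cumulative B-spline, for simple knots with bounded local ratio and nearby control points (Theorem~\ref{th:full}). After a precomputation, the recurrences of~\cite{sommer20} apply to it unchanged. Riemannian means with B-spline weights do not achieve this order: for $k\ge5$, one missing knot limits them to order four (Theorem~\ref{th:mean}).
\end{itemize}

\section{Related Work}

We first discuss the use of cumulative splines, and then approximation results for other constructions.

\paragraph{Cumulative splines in trajectory estimation}
The construction is due to Kim, Kim and Shin~\cite{kim95} for rotations and was extended to general Lie groups in~\cite{hsommer16}. It is used for visual-inertial fusion~\cite{lovegrove13}, recently also with adaptive knots~\cite{cao26}; see~\cite{talbot24} for a survey. Efficient derivatives and Jacobians are given in~\cite{sommer20,tirado22}. Comparisons of one spline in $\SE(3)$ with separate splines in $\SO(3)$ and $\R^3$ favor the latter~\cite{haarbach18,ovren19,sommer20}. Ovr\'en and Forss\'en~\cite{ovren19} attribute this to the coupling of rotation and translation. They also stress the role of the approximation error, which they model by the frequency response of a linear spline fit. We know of no earlier determination of the approximation order of the cumulative form.

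\paragraph{Approximation on manifolds}
Splines can also be defined by weighted Riemannian or group means~\cite{buss01,pennec13}, at the price of solving an equation at each query time. Grohs~\cite{grohs13} proved that quasi-interpolants built from such means retain the linear approximation order, and optimal rates are known for geodesic finite elements~\cite{ghs15}. Variational cubic splines converge with order four~\cite{hardering20}, but are not local. Explicit high-order interpolants in Lie groups are constructed in~\cite{marthinsen99,mueller25,condurache26}. They take derivatives as data or propagate them from segment to segment. M\"uller~\cite{mueller25} notes that his interpolating splines do not exactly reproduce general polynomial motions, a statement about a different construction that does not bound the best approximation. We are not aware of an earlier intrinsic construction that has order $k$, smoothness $C^{k-2}$ and only $k$ control points per segment on non-uniform knots.

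Our proofs use blossoms and local quasi-interpolants~\cite{deboorfix73,ramshaw89}. The product in Section~\ref{sec:general} is a two-point version of the factor-by-factor expansions of Zassenhaus and Wilcox~\cite{wilcox67}.

\section{Lie Group Foundations}

\subsection{Notation}

Let $\LG$ be a closed group of invertible real matrices, and let $\LA$ be its Lie algebra with a norm $|\cdot|$. We identify the Lie algebras of $\SO(3)$ and $\SE(3)$ with Euclidean $\R^3$ and $\R^6$. Tuples carry the maximum norm, and $\log$ is the principal logarithm. Errors are measured by
\[
\Delta(g,g')=\inf\{|v| : v\in\LA,\ g'=g\exp v\}.
\]
This equals $|\log(g^{-1}g')|$ when it is small. On $\SO(3)$ it is the rotation angle.

\begin{definition}
The \emph{velocity} $\omega$ and the \emph{commutator term} $\sigma$ of a curve $\gamma\colon\R\to\LG$ are
\[
\omega=\gamma^{-1}\dot\gamma,\qquad \sigma=[\omega,\dot\omega].
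\]
\end{definition}

On $\SO(3)$ we have $\sigma=\omega\times\dot\omega$. On an interval where $\omega\ne0$, this vanishes identically only for a rotation about a fixed axis.

Dots denote derivatives in the time $t$, and primes denote derivatives in a normalized time $u$. We write $\|\cdot\|_r$ for the $C^r[0,1]$ norm in $u$. The constants $C$, those in $\bigO(\cdot)$, and the meaning of ``$h$ small'' depend on $\LG$, on $k$, and on local bounds for $\omega$ and for those derivatives of it that are assumed to exist. Any further dependence is stated.

\subsection{Local expansions}

For small $x,y\in\LA$, the map $x*y=\log(\exp x\exp y)$ is analytic. The Baker--Campbell--Hausdorff formula reads
\begin{equation}\label{eq:bch}
x*y=x+y+\tfrac12[x,y]+\tfrac1{12}\big([x,[x,y]]+[y,[y,x]]\big)+\bigO\big((|x|+|y|)^4\big).
\end{equation}
Since $(-x)*y$ vanishes for $x=y$, we can write
\begin{equation}\label{eq:J}
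(-x)*y=J(x,y)\,(y-x),\qquad J(0,0)=\mathrm{id},
\end{equation}
with an analytic family $J$ of linear maps.

A tuple in $\LA$ is \emph{collinear} if its entries are multiples of one element. For such entries, $*$ is addition.

\begin{lemma}\label{le:collinear}
Let $R$ be an analytic function of a tuple $x$ near $0$. Suppose that $R(x)=\bigO(|x|^p)$ and that $R$ vanishes on collinear tuples. If $x=\bigO(h)$ lies within $\bigO(h^2)$ of a collinear tuple, then $R(x)=\bigO(h^{p+1})$.
\end{lemma}
\begin{proof}
On the line segment between the two tuples, the derivative of $R$ is $\bigO(h^{p-1})$.
\end{proof}

If $R$ also depends analytically on parameters in a compact set, the estimate is uniform. It then applies to the derivatives of $R$ in those parameters as well.

Finally, consider $\gamma\in C^n$ with $n\ge4$. Since $\ddot\gamma=\gamma(\omega^2+\dot\omega)$, the first two derivatives of $\log(\gamma(t_*)^{-1}\gamma(t))$ at $t=t_*$ are $\omega(t_*)$ and $\dot\omega(t_*)$. For $t_i=t_*+\ell h$, with $\ell$ and $u$ bounded, it follows that
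\begin{equation}\label{eq:chart}
f(u):=\log\big(\gamma(t_*)^{-1}\gamma(t_i+hu)\big)
=(\ell+u)h\,\omega(t_*)+\tfrac12(\ell+u)^2h^2\,\dot\omega(t_*)+\bigO(h^3).
\end{equation}
The remainder is $\bigO(h^3)$ in $\|\cdot\|_4$, and $f^{(s)}=\bigO(h^s)$ for $1\le s\le n$.

\section{B-Spline Foundations}

\subsection{Basics}

The facts in this subsection are standard~\cite{deboor01,ramshaw89}. Let $k\ge3$ be the order and $m=k-1$ the degree. For non-decreasing knots $t_j$, let $B_j$ be the B-spline supported on $[t_{j-m},t_{j+1}]$. The $B_j$ are non-negative and sum to one. They are $C^{k-2}$ if the knots are \emph{simple}, that is, distinct.

A \emph{segment} is an interval $[t_i,t_{i+1}]$ of length $h>0$. On it, $B_i,\dots,B_{i+m}$ form a basis of the polynomials of degree at most $m$, and each such polynomial satisfies
\begin{equation}\label{eq:marsden}
p=\sum_{j=i}^{i+m}B_j\,p^{[j]}.
\end{equation}
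Here $p^{[j]}$ is the value at $(t_{j-m+1},\dots,t_j)$ of the \emph{blossom} of $p$, the symmetric multi-affine function of $m$ variables that equals $p$ on the diagonal. For simple knots, $B_{i+m}$ is a positive multiple of $(t-t_i)^m$ on the segment.

With $u=(t-t_i)/h$, the local weights and their cumulative sums are
\[
\beta_j(u)=B_{i+j}(t),\qquad \lambda_j=\beta_j+\dots+\beta_m,\qquad 0\le j\le m .
\]

\subsection{Blending vectors}

The lower bound uses only the following properties of the weights.

\begin{definition}\label{de:blend}
Real polynomials $\lambda_1,\dots,\lambda_m$ form a \emph{blending vector} if $1,\lambda_1,\dots,\lambda_m$ are linearly independent and there are numbers $\alpha_j>0$ and $\tau_1<\dots<\tau_m$ with
\begin{equation}\label{eq:reproduce}
\sum_j\alpha_j\lambda_j'(u)=1,\qquad \sum_j\alpha_j\tau_j\lambda_j'(u)=u .
\end{equation}
We put $\lambda_0=1$, $\lambda_{m+1}=0$ and $\beta_j=\lambda_j-\lambda_{j+1}$. The \emph{ripple polynomial} is
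\begin{equation}\label{eq:Phi}
\Phi=\frac12\sum_{1\le j<l\le m}\alpha_j\alpha_l(\tau_l-\tau_j)(1-\lambda_j)\lambda_l .
\end{equation}
\end{definition}

For B-splines, write $s_l=(t_{i+l}-t_i)/h$. Applying \eqref{eq:marsden} to $u$ and $u^2/2$ gives \eqref{eq:reproduce} with
\[
\alpha_j=\frac{s_j-s_{j-m}}m,\qquad \tau_j=\frac{s_{j-m+1}+\dots+s_{j-1}}{m-1}.
\]
Thus $\alpha_j\ge1/m$ and $\tau_{j+1}-\tau_j\ge1/(m-1)$. Repeated knots, and hence B\'ezier curves, are included. Catmull--Rom weights, and equispaced Lagrange weights of degree at least two, also give blending vectors, with $\alpha_j=\tau_{j+1}-\tau_j=1$.

\begin{theorem}\label{th:degree}
If $n$ is the largest degree in a blending vector, then $\Phi$ has degree exactly $2n$.
\end{theorem}
\begin{proof}
By \eqref{eq:reproduce}, $n\ge2$. Let $c_j$ be the coefficient of $u^n$ in $\alpha_j\lambda_j$. The $c_j$ are not all zero, and their sum is zero by \eqref{eq:reproduce}. We write $\tau_l-\tau_j$ as a sum of consecutive differences. The coefficient of $u^{2n}$ in $\Phi$ becomes
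\begin{align*}
-\frac12\sum_{j<l}c_jc_l(\tau_l-\tau_j)
&=-\frac12\sum_{s=1}^{m-1}(\tau_{s+1}-\tau_s)\Big(\sum_{j\le s}c_j\Big)\Big(\sum_{l>s}c_l\Big)\\
&=\frac12\sum_{s=1}^{m-1}(\tau_{s+1}-\tau_s)(c_1+\dots+c_s)^2>0. \qedhere
\end{align*}
\end{proof}

This computation is the classical proof that the distance on the real line is conditionally negative definite.

Call a segment \emph{maximal} if none of the $m-1$ knot intervals on either side of it is longer. Every segment of a uniform spline is maximal. So is the longest segment of a clamped spline, whose exterior knots coincide with the endpoints. For maximal segments, the normalized knots $s_{1-m},\dots,s_m$ range over a compact set. The weights depend continuously on them, because the relevant denominators in the de Boor--Cox recursion are at least one. Hence maximal segments give a compact family $\Lambda_k$ of blending vectors, all with $n=m$.

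\section{Accuracy of Cumulative B-Splines in Lie Groups}

In this section the blending vector either ranges over $\Lambda_k$, with uniform constants, or is a fixed one on which the constants may depend.

\begin{definition}
On the segment $[t_i,t_i+h]$, the \emph{cumulative spline} with control points $X_j\in\LG$ is
\begin{equation}\label{eq:spline}
X=X_i\prod_{j=1}^m\exp\big(\lambda_j(u)\,d_j\big),\qquad\text{where } X_{i+j}=X_{i+j-1}\exp d_j .
\end{equation}
Factors are ordered from left to right. For $\SO(3)$ and $\SE(3)$, the spline is \emph{admissible} if each increment $d_j$ has rotation angle at most $\pi$. For other groups, it is admissible if $|d_j|\le\delta$.
\end{definition}

The first condition is the usual choice of logarithm and excludes no control points. The constant $\delta>0$ is fixed in the proof of Lemma~\ref{le:structure}. It is independent of $h$ and $\gamma$.

For later use we recall the recurrences of~\cite{sommer20}. Put $A_j=\exp(\lambda_jd_j)$ and $v_0=a_0=0$, and let
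\begin{equation}\label{eq:recurrence}
v_j=A_j^{-1}v_{j-1}A_j+\lambda_j'd_j,\qquad
a_j=\lambda_j'[v_j,d_j]+A_j^{-1}a_{j-1}A_j+\lambda_j''d_j .
\end{equation}
Then $X^{-1}X'=v_m$ and $v_m'=a_m$. These identities follow from the product rule alone, so they hold for any scalar weights and constant generators.

\subsection{The error on one segment}

Take a base point $g\in\LG$ and a small tuple $x=(x_0,\dots,x_m)$. Let $X_{i+j}=g\exp x_j$ and $d_j=(-x_{j-1})*x_j$, and put $F(x)=\log(g^{-1}X)$. This function of $u$ does not depend on $g$.

\begin{lemma}\label{le:expansion}
We have
\begin{equation}\label{eq:F}
F(x)=\sum_{j=0}^m\beta_jx_j-\frac12\sum_{1\le j<l\le m}(1-\lambda_j)\lambda_l\,[x_j-x_{j-1},\,x_l-x_{l-1}]+R(x),
\end{equation}
where $R$ is analytic in $x$ and in the values of the weights, is $\bigO(|x|^3)$, and vanishes on collinear tuples. Moreover, there is $\delta_0>0$ such that
\begin{equation}\label{eq:stable}
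|x-\tilde x|\le C\,\|F(x)-F(\tilde x)\|_0\qquad\text{for }|x|,|\tilde x|\le\delta_0 .
\end{equation}
\end{lemma}
\begin{proof}
Write $y_j=x_j-x_{j-1}$. By \eqref{eq:bch}, up to terms of third order,
\[
d_l=y_l-\tfrac12\Big[x_0+\sum_{j<l}y_j,\,y_l\Big],\qquad
F=x_0+\sum_l\lambda_ld_l+\tfrac12\sum_l\lambda_l[x_0,y_l]+\tfrac12\sum_{j<l}\lambda_j\lambda_l[y_j,y_l].
\]
Substitution gives \eqref{eq:F}. On a collinear tuple all factors commute, so $F=\sum\beta_jx_j$ and $R=0$.

Linear independence of the $\beta_j$ gives $|x|\le C\|\sum\beta_jx_j\|_0$. The nonlinear part of $F$ has Lipschitz constant $\bigO(\delta_0)$ on the ball of radius $\delta_0$. This proves \eqref{eq:stable} for small $\delta_0$.
\end{proof}

Large increments might in principle cancel in \eqref{eq:spline} and produce a slowly moving curve. The next lemma, proved in the Appendix, excludes this for rotations and rigid motions.

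\begin{lemma}\label{le:rigid}
Let $\LG$ be $\SO(3)$ or $\SE(3)$. For each $\delta>0$ there is a neighborhood $U$ of the identity with the following property. If an admissible spline satisfies $X(0)^{-1}X(u)\in U$ for all $u\in[0,1]$, then $|d_j|\le\delta$ for all $j$.
\end{lemma}

Now let $\gamma\in C^4$ and $|t_*-t_i|\le Mh$. Take $g=\gamma(t_*)$ and $f$ as in \eqref{eq:chart}, and let $P$ be the cubic Taylor polynomial of $f$ at time $t_*$. By \eqref{eq:reproduce}, the quadratic polynomial in \eqref{eq:chart} equals $\sum\beta_jx_j^*$ for a tuple $x^*$ with
\begin{equation}\label{eq:xstar}
x_j^*-x_{j-1}^*=\alpha_j\big(h\,\omega(t_*)+(\ell+\tau_j)h^2\,\dot\omega(t_*)\big).
\end{equation}
This tuple is $\bigO(h)$ and lies within $\bigO(h^2)$ of a collinear one.

\begin{lemma}\label{le:structure}
Assume one of the following:
\begin{enumerate}
\item[(i)] $X$ is admissible and $\Delta(\gamma,X)\le Ah^3$ on the segment;
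\item[(ii)] $X_{i+j}=g\exp x_j$ and $d_j=(-x_{j-1})*x_j$, where $|x-x^*|\le Ah^3$.
\end{enumerate}
Then for small $h$, the error $\eps=\log(\gamma^{-1}X)$ and the coordinates $x_j=\log(g^{-1}X_{i+j})$ satisfy
\begin{equation}\label{eq:structure}
\eps=\sum_{j=0}^m\beta_jx_j-P-h^3\,\Phi\,\sigma(t_*)+\bigO(h^4)\quad\text{in }\|\cdot\|_4,\qquad \|\eps\|_4=\bigO(h^3).
\end{equation}
The constants also depend on $A$ and $M$.
\end{lemma}
\begin{proof}
Assume (ii). By \eqref{eq:xstar}, the bracket in \eqref{eq:F} equals $\alpha_j\alpha_l(\tau_l-\tau_j)h^3\sigma(t_*)+\bigO(h^4)$. By Lemma~\ref{le:collinear}, $\|R(x)\|_4=\bigO(h^4)$. Therefore
\[
F(x)=\sum_j\beta_jx_j-h^3\Phi\,\sigma(t_*)+\bigO(h^4)\quad\text{in }\|\cdot\|_4 .
\]
In the same norm, $F(x)-f=\bigO(h^3)$, both $f$ and $F(x)$ are $\bigO(h)$, and $f-P=\bigO(h^4)$. Since $\eps=(-f)*F(x)$, formula \eqref{eq:J} yields \eqref{eq:structure}.

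Assume (i). For small $h$ we have $|d_j|\le\delta$, by definition or by Lemma~\ref{le:rigid}. The control points are then within $\bigO(\delta)$ of the value of $X$ at $u=0$, with a constant independent of $\gamma$. That value is within $\bigO(h)$ of $g$. We fix $\delta$ so small that, for small $h$, this implies $|x|\le\delta_0$ and $d_j=(-x_{j-1})*x_j$.

By (i) and \eqref{eq:J}, $\|F(x)-f\|_0=\bigO(h^3)$. By the first part, $\|F(x^*)-f\|_0=\bigO(h^3)$. Now \eqref{eq:stable} gives (ii), with a larger value of $A$.
\end{proof}

\subsection{The order barrier}

\begin{theorem}\label{th:barrier}
For each $k\ge3$ there is $c>0$ with the following property. Let $\gamma\in C^4$, and let $I$ be a maximal segment of length $h$ of any knot sequence. For small $h$, every admissible cumulative B-spline $X$ of order $k$ and every $t_*\in I$ satisfy
\begin{equation}\label{eq:barrier}
\sup_I\Delta(\gamma,X)\ \ge\ c\,h^3\,|\sigma(t_*)|-Ch^4 .
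\end{equation}
The same holds for \eqref{eq:spline} with any fixed blending vector.
\end{theorem}
\begin{proof}
Let $c$ be the distance in $\|\cdot\|_0$ from $\Phi$ to the polynomials of degree less than $2n$, minimized over $\Lambda_k$ in the B-spline case. It is positive by Theorem~\ref{th:degree} and compactness.

We may assume that the left side of \eqref{eq:barrier} is at most $ch^3|\sigma(t_*)|$, so that Lemma~\ref{le:structure} applies. The polynomial $\sum\beta_jx_j-P$ has degree at most $\max(n,3)<2n$. Choose a linear functional of norm one that maps $\sigma(t_*)$ to $|\sigma(t_*)|$. Applying it to \eqref{eq:structure} gives the claim.
\end{proof}

In particular, if $\sigma$ has no zero on $[0,T]$, no sequence of clamped splines with largest spacing $h\to0$ has error $o(h^3)$. The barrier also applies when only derivatives are fitted, as with a gyroscope.

\begin{corollary}\label{co:derivatives}
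In the setting of Theorem~\ref{th:barrier}, let $|\sigma(t_*)|\ge b>0$, and let $\omega_X$ be the velocity of $X$. There are $c',h_0>0$, depending also on $b$ and the bounds for $\omega$, such that for $h\le h_0$ and $r=1,2,3$,
\[
E_r:=\max_{0\le s<r}\ \sup_I\Big|\frac{d^s}{dt^s}(\omega_X-\omega)\Big|\ \ge\ c'h^{3-r}.
\]
\end{corollary}
\begin{proof}
We may assume that $E_r$ is below a small constant. Let $q$ be the Taylor polynomial of degree $r-2$ of $\omega_X-\omega$ at $t_*$, with $q=0$ for $r=1$. Let $\tilde\gamma$ have velocity $\omega+q$ and satisfy $\tilde\gamma(t_*)=X(t_*)$. Its velocity is bounded in $C^3(I)$, and its commutator term at $t_*$ has norm at least $b/2$.

On $I$ we have $|\omega_X-\omega-q|\le E_rh^{r-1}$, so Gronwall's inequality gives $\Delta(\tilde\gamma,X)\le CE_rh^r$. Theorem~\ref{th:barrier}, applied to $\tilde\gamma$, yields $CE_rh^r\ge cbh^3/2-Ch^4$.
\end{proof}

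For such curves the velocity converges at best quadratically. Velocity, acceleration and jerk cannot all converge uniformly, however large $k$ is.

\subsection{Exact constants for uniform knots}

Upper bounds require good control points. Let $P_s$ be the cubic Taylor polynomial at $s$ of $t\mapsto\log(\gamma(s)^{-1}\gamma(t))$. For $k\ge4$, put
\begin{equation}\label{eq:control}
X_j^\circ=\gamma(t_j)\exp\big(P_{t_j}^{[j]}\big).
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}\label{le:control}
Let $\gamma\in C^4$, let all knot spacings be at most $h$, and let $|t_j-t_*|\le mh$. For small $h$,
\[
\log\big(\gamma(t_*)^{-1}X_j^\circ\big)=P_{t_*}^{[j]}+\bigO(h^4).
\]
\end{lemma}

For uniform knots, all segments share one polynomial $\Phi$. With extrema taken over $[0,1]$, define
\[
\kappa_0=\tfrac12(\max\Phi-\min\Phi),\qquad \kappa_r=\max|\Phi^{(r)}|\quad(1\le r\le4).
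\]
These numbers depend only on $k$. For $k\ge4$ they are positive by Theorem~\ref{th:degree}.

\begin{theorem}\label{th:exact}
Let $k\ge4$, $\gamma\in C^4$ and $t_j=jh$, where $h\to0$ and $T/h$ is an integer. Suprema are taken over $[0,T]$, and derivatives within segments.
\begin{enumerate}
\item[(a)] With the infimum taken over all admissible cumulative B-splines of order $k$,
\[
\lim_{h\to0}\ h^{-3}\inf_X\ \sup\Delta(\gamma,X)=\kappa_0\sup|\sigma| .
\]
\item[(b)] For every family of admissible splines with $\sup\Delta(\gamma,X)=\bigO(h^3)$, every seminorm $\nu$ on $\LA$ and $0\le r\le4$, the error $\eps=\log(\gamma^{-1}X)$ satisfies
\[
\liminf_{h\to0}\ h^{r-3}\sup\nu\Big(\frac{d^r\eps}{dt^r}\Big)\ \ge\ \kappa_r\sup\nu(\sigma).
\]
There is one family that attains all these bounds as limits.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to prove (b), since (a) follows from the case $r=0$, $\nu=|\cdot|$.

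We begin with the extremal family. Let $\bar\Phi=\frac12(\max\Phi+\min\Phi)$ and $X_j=X_j^\circ\exp(h^3\bar\Phi\,\sigma(t_j))$. The increments are $\bigO(h)$, so the spline is admissible for small $h$. On the segment that starts at $t_*=t_i$, Lemma~\ref{le:control} gives
\[
x_j=P^{[i+j]}+h^3\bar\Phi\,\sigma(t_i)+\bigO(h^4).
\]
Hence condition (ii) of Lemma~\ref{le:structure} holds. With \eqref{eq:marsden} we obtain
\[
\eps=h^3(\bar\Phi-\Phi)\,\sigma(t_i)+\bigO(h^4)\quad\text{in }\|\cdot\|_4 .
\]
Since $d/dt=h^{-1}d/du$, this family attains the stated values.

For the lower bound, fix an integer $M$. Choose a knot $t_*$ such that $[t_*,t_*+Mh]\subset[0,T]$ contains a maximizer of $\nu(\sigma)$, and renumber so that $t_*=t_0$. Apply Lemma~\ref{le:structure} to these $M$ segments with the same base point $g=\gamma(t_*)$. With $y_j=\log(g^{-1}X_j)-P^{[j]}$, the error on segment $l=0,\dots,M-1$ is
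\[
\eps_l=\sum_{j=0}^m\beta_jy_{l+j}-h^3\Phi\,\sigma(t_*)+\bigO_M(h^4)\quad\text{in }\|\cdot\|_4,
\]
where the subscript marks dependence on $M$. The hypothesis on the family and the independence of the $\beta_j$ give $|y_j|\le C_1h^3$. Here $C_1$ does not depend on $M$, provided that $h$ is small in terms of $M$.

The averages $\bar y_j=M^{-1}\sum_ly_{l+j}$ therefore satisfy $|\bar y_j-\bar y_0|\le2mC_1h^3/M$ for $0\le j\le m$. Since $\sum\beta_j=1$,
\[
\frac1M\sum_l\eps_l=\bar y_0-h^3\Phi\,\sigma(t_*)+\bigO(h^3/M)+\bigO_M(h^4)\quad\text{in }\|\cdot\|_4 .
\]
For $r\ge1$, differentiate $r$ times and evaluate where $|\Phi^{(r)}|$ is largest. For $r=0$, take half the difference of the values at a maximizer and a minimizer of $\Phi$. In both cases $\bar y_0$ drops out, and
\[
h^{r-3}\sup\nu\Big(\frac{d^r\eps}{dt^r}\Big)\ \ge\ \kappa_r\,\nu(\sigma(t_*))-\bigO(1/M)-\bigO_M(h).
\]
Let first $h\to0$ and then $M\to\infty$.
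\end{proof}

For the families in (b), Lemma~\ref{le:structure} gives $d^s\eps/dt^s=\bigO(h^{3-s})$. Differentiating $X=\gamma\exp\eps$ then shows that
\[
\frac{d^{r-1}}{dt^{r-1}}(\omega_X-\omega)=\frac{d^r\eps}{dt^r}+\bigO(h^{4-r}),\qquad1\le r\le4 .
\]
Thus $\kappa_1,\dots,\kappa_4$ are the error constants of velocity, acceleration, jerk and snap. If $\sigma\not\equiv0$, the snap of any such family grows like $1/h$.

\section{Splines of Full Approximation Order}

In this section the knots are simple. A construction is \emph{equivariant} if replacing each $X_j$ by $gX_jg'$ replaces the curve $X$ by $gXg'$, whenever both curves are defined.

\subsection{A closed formula for cubic splines}

For $k=4$, it is enough to cancel the quadratic term of \eqref{eq:F}.

\begin{theorem}\label{th:cubic}
Let $X$ be the cumulative cubic B-spline on arbitrary simple knots, and put
\[
X^+=X\,E_{12}E_{13}E_{23},\qquad E_{jl}=\exp\big(\tfrac12(1-\lambda_j)\lambda_l\,[d_j,d_l]\big).
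\]
Then $X^+$ is $C^2$ and equivariant. If $\gamma\in C^4$ and the largest knot spacing $h$ is small, the control points \eqref{eq:control} give $\Delta(\gamma,X^+)\le Ch^4$, with $C$ independent of the knots.
\end{theorem}
\begin{proof}
Replacing $X_j$ by $gX_jg'$ conjugates all increments and their brackets, which gives equivariance. For smoothness, index the increments globally and let $\widetilde B_j=\sum_{l\ge j}B_l$. Consider the product of the $C^2$ factors $\exp(\frac12(1-\widetilde B_j)\widetilde B_l[d_j,d_l])$ over all $j<l$ in lexicographic order. On $[t_i,t_{i+1}]$, only the factors with $i<j<l\le i+3$ differ from the identity. The product is therefore locally finite, is $C^2$, and equals the correction.

Now take $t_*=t_i$ and $g=\gamma(t_i)$. By \eqref{eq:bch} and \eqref{eq:F}, the difference $\log(g^{-1}X^+)-\sum\beta_jx_j$ is $\bigO(|x|^3)$ and vanishes on collinear tuples. This is uniform in the knots, since the values of the weights lie in $[0,1]$. By Lemma~\ref{le:control}, $x_j=P^{[i+j]}+\bigO(h^4)$. So $x$ is $\bigO(h)$ and lies within $\bigO(h^2)$ of a tuple of multiples of $\omega(t_i)$. Lemma~\ref{le:collinear} and \eqref{eq:marsden} give
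\[
\log(g^{-1}X^+)=P+\bigO(h^4)=\log(g^{-1}\gamma)+\bigO(h^4). \qedhere
\]
\end{proof}

The recurrences \eqref{eq:recurrence} apply to $X^+$ with six factors in place of three.

\subsection{Arbitrary order}\label{sec:general}

Let $k\ge4$, and assume that the lengths of adjacent segments differ by at most a factor $\rho$. Constants may now depend on $\rho$. The construction has two steps. The first computes, at each knot, a value and $m-1$ derivatives from the $m$ control points active there. We call these data the \emph{jet} at the knot. The second step joins consecutive jets by a product of exponentials.

We begin by specifying how control points encode a curve. Let $w_{jl}$ be the weights for which
\[
q_j(y)=\sum_{l=j-m}^{j}w_{jl}\,y(t_l)
\]
equals $y^{[j]}$ for all polynomials $y$ of degree at most $m$. They exist by Lagrange interpolation, sum to one, and are bounded in terms of $k$ and $\rho$. For a curve in $\LG$, put
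\begin{equation}\label{eq:Q}
Q_j(\gamma)=\gamma(t_j)\exp\Big(\sum_lw_{jl}\log\big(\gamma(t_j)^{-1}\gamma(t_l)\big)\Big).
\end{equation}
For small $y$, we define $N_j$ by $Q_j(g\exp y)=g\exp\big(q_j(y)+N_j(y)\big)$. It is an explicit analytic function of the values $y(t_l)$ and does not depend on $g$. It vanishes if these values commute. By \eqref{eq:bch} it has no constant or linear term, so
\begin{equation}\label{eq:N}
|N_j(y)-N_j(\tilde y)|\le C\,(|y|+|\tilde y|)\,|y-\tilde y|,
\end{equation}
with maximum norms over the nodes.

\paragraph{Jets at the knots}
At the knot $t_i$, tuples are indexed by $j=i,\dots,i+m-1$. For such a tuple $z$, let $T_iz$ be the Taylor polynomial of degree $m-1$ of $\sum_jB_jz_j$ at $t_i$. With $x_j=\log(X_i^{-1}X_j)$, define
\begin{equation}\label{eq:jets}
p_0=0,\qquad p_{s+1}=T_i\big(x-N(p_s)\big)\quad(0\le s<m),\qquad Y_i=X_i\exp p_m .
\end{equation}
The jet at $t_i$ is that of the curve $Y_i$.

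\paragraph{Joining the jets}
On $[t_i,t_{i+1}]$, let $H_0(u)$ be the polynomial of degree at most $2m-1$ that has the jet of $\log(X_i^{-1}Y_i)$ at $u=0$ and the jet of $\log(X_i^{-1}Y_{i+1})$ at $u=1$. Take the nodes $z_0=\dots=z_{m-1}=0$ and $z_m=\dots=z_{2m-1}=1$, and the Newton weights $\mu_r(u)=\prod_{l<r}(u-z_l)$. For $0\le r<2m$, define
\begin{equation}\label{eq:newton}
e_r=H_r[z_0,\dots,z_r],\qquad H_{r+1}=(-\mu_re_r)*H_r,
\end{equation}
where $H_r[z_0,\dots,z_r]$ is a divided difference with repeated nodes.

\begin{definition}
The \emph{corrected spline} of order $k$ is given on $[t_i,t_{i+1}]$ by
\begin{equation}\label{eq:S}
S=X_i\prod_{r=0}^{2k-3}\exp\big(\mu_r(u)\,e_r\big).
\end{equation}
\end{definition}

\begin{theorem}\label{th:full}
Let $k\ge4$, and let the knots be simple with ratios of adjacent spacings at most $\rho$. There is $\delta_1>0$, depending only on $\LG$, $k$ and $\rho$, such that $S$ is defined whenever all increments satisfy $|d_j|\le\delta_1$. It has the following properties.
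\begin{enumerate}
\item[(a)] On $[t_i,t_{i+1}]$, $S$ depends only on $X_i,\dots,X_{i+k-1}$, and does so analytically. It is equivariant.
\item[(b)] $S$ is of class $C^{k-2}$.
\item[(c)] On a segment whose increments commute, $S$ equals the cumulative B-spline.
\item[(d)] If $\gamma\in C^k$ and $X_j=Q_j(\gamma)$, then on each segment of small length $h$,
\[
\Big|\frac{d^r}{dt^r}\log(\gamma^{-1}S)\Big|\le Ch^{k-r},\qquad0\le r\le k .
\]
\item[(e)] Given the generators $e_r$ of a segment, the value, velocity and acceleration of $S$ cost $\bigO(k)$ exponentials and matrix operations per query.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (e)]
The construction has a fixed number of steps. Each is analytic in the increments and returns zero for zero increments, and the normalized knots range over a compact set. This gives $\delta_1$. The curves $Y_i$ and $Y_{i+1}$ together use the control points $X_i,\dots,X_{i+m}$. Replacing $X_j$ by $gX_jg'$ conjugates the $x_j$, and all later operations commute with conjugation. For (e), apply \eqref{eq:recurrence} to \eqref{eq:S}, and obtain the weights and their derivatives from $\mu_{r+1}=(u-z_r)\mu_r$.
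\end{proof}

\begin{proof}[Proof of (b)]
We show by induction that $H_r=\mu_rG_r$ with $G_r$ smooth. This is clear for $r=0$. If it holds for $r$, then $e_r=G_r(z_r)$, so $H_r-\mu_re_r=\mu_r(G_r-G_r(z_r))$ is divisible by $\mu_{r+1}$. By \eqref{eq:J}, so is $H_{r+1}$.

From \eqref{eq:newton} we obtain
\begin{equation}\label{eq:residual}
X_i\exp H_0=S\exp H_{2m}.
\end{equation}
Since $H_{2m}$ is divisible by $u^m(u-1)^m$, the spline has the jet of $Y_i$ at $t_i$ and that of $Y_{i+1}$ at $t_{i+1}$. Adjacent segments therefore agree up to derivatives of order $m-1=k-2$.
\end{proof}

\begin{proof}[Proof of (c)]
All quantities lie in the commutative subalgebra spanned by the increments. There $*$ is addition and $N=0$. The two jets are thus those of the polynomial $\sum_{j=1}^m\lambda_jd_j$, and $H_0$ equals this polynomial by uniqueness of Hermite interpolation. Now $H_{2m}=H_0-\sum_r\mu_re_r$ has degree less than $2m$ and is divisible by $\mu_{2m}$, so it vanishes. The claim follows from \eqref{eq:residual}.
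\end{proof}

\begin{proof}[Proof of (d)]
We use the variable $u$ of the segment, in which all nodes involved lie in a bounded interval. The maps $q_j$ and $T_i$ are uniformly bounded in this variable. Let $f(u)=\log(X_i^{-1}\gamma(t_i+hu))$. Since $X_i$ is within $\bigO(h)$ of $\gamma(t_i)$, we have $f=\bigO(h)$ and $f^{(s)}=\bigO(h^s)$ for $1\le s\le k$. Let $\bar p$ and $p^*$ be the Taylor polynomials of $f$ at $0$ of degrees $m$ and $m-1$.

\emph{The jets are accurate.} By \eqref{eq:marsden}, and because $B_{i+m}$ is a multiple of $u^m$ on the segment, $T_iq(\bar p)=p^*$. Hence $T_iq(f)=p^*+\bigO(h^k)$. The choice of control points means that $x=q(f)+N(f)$. Since $f-p^*=\bigO(h^m)$, estimate \eqref{eq:N} gives $N(f)-N(p^*)=\bigO(h^k)$. Inserting these relations into \eqref{eq:jets} yields
\[
p_{s+1}-p^*=T_i\big(N(p^*)-N(p_s)\big)+\bigO(h^k).
\]
We start from $p_0-p^*=\bigO(h)$ and apply \eqref{eq:N} inductively. This gives $p_s-p^*=\bigO(h^{s+1})$ for $s\le m$. So the jets of $Y_i$ and $\gamma$ at $t_i$ agree up to $\bigO(h^k)$.

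The same holds at $t_{i+1}$. Changing the base point from $X_{i+1}$ to $X_i$, and rescaling $u$ by a factor between $1/\rho$ and $\rho$, act on small jets by uniformly Lipschitz maps. As Hermite interpolation reproduces $\bar p$, we conclude that
\begin{equation}\label{eq:H0}
H_0=\bar p+\bigO(h^k)\quad\text{coefficientwise}.
\end{equation}

\emph{The product preserves this accuracy.} Call a smooth curve $y$ on $[0,1]$ \emph{graded} if
\[
y=\bigO(h),\qquad y^{(s)}=\bigO\big(h^{\min(s,k)}\big)\quad(1\le s\le2m).
\]
If $y$ and $\tilde y$ are graded, so is $y*\tilde y$. Indeed, its $s$-th derivative is a sum of bounded multilinear expressions in derivatives of $y$ and $\tilde y$ of orders $s_1+\dots+s_l=s$, and $\sum_a\min(s_a,k)\ge\min(s,k)$.

By \eqref{eq:H0}, $H_0$ is graded. Suppose that $H_r$ is graded. If $r=0$, then $e_0=\bigO(h)$. If $r\ge1$, the standard bound for divided differences gives
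\[
|e_r|\le\|H_r^{(r)}\|_0/r!=\bigO\big(h^{\min(r,k)}\big).
\]
Since $\mu_r$ has degree $r$, the curve $\mu_re_r$ is graded in both cases, and hence so is $H_{r+1}$.

In particular, $H_{2m}^{(k)}=\bigO(h^k)$. Each coordinate of $H_{2m}$ has at least $2m\ge k$ zeros, counted with multiplicity. By Rolle's theorem, each of its derivatives of order less than $k$ has a zero, so $\|H_{2m}\|_k=\bigO(h^k)$. From \eqref{eq:residual} and \eqref{eq:H0},
\[
\log(X_i^{-1}S)=H_0*(-H_{2m})=f+\bigO(h^k)\quad\text{in }\|\cdot\|_k .
\]
By \eqref{eq:J}, $\|\log(\gamma^{-1}S)\|_k=\bigO(h^k)$. Returning to the variable $t$ proves (d).
\end{proof}

The generators depend only on the jets of the $H_r$ at $0$ and $1$, so \eqref{eq:newton} is a finite computation with truncated Taylor series. It must be repeated when the control points change, and is shared by all measurements in the segment. We do not claim that this precomputation is linear in $k$.

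\subsection{Comparison with weighted means}

For nearby control points, the \emph{mean spline} $W$ is the local solution of
\[
\sum_jB_j(t)\log\big(W(t)^{-1}X_j\big)=0 .
\]
On $\SO(3)$ it is the Riemannian center of mass with B-spline weights~\cite{buss01,pennec13}. It has the same support and smoothness as $S$, but on non-uniform knots it has a barrier of its own.

\begin{theorem}\label{th:mean}
Let $k\ge5$ and $\gamma\in C^5$, and let the knots be $h\mathbb{Z}$ with the point $mh$ removed. There are $c,\delta_2>0$, independent of $h$ and $\gamma$, such that for small $h$, every mean spline with increments $|d_j|\le\delta_2$ satisfies
\[
\sup_{[0,h]}\Delta(\gamma,W)\ \ge\ c\,h^4\,\big|[\omega(0),\sigma(0)]\big|-Ch^5 .
\]
\end{theorem}

The proof is in the Appendix. On $\SO(3)$, the double bracket is non-zero whenever $\sigma(0)\ne0$. These knots have $\rho=2$, so the corrected spline reaches $\bigO(h^k)$ on them.

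\section{Examples}

We evaluate the results in two settings of practical interest. All numbers below come from closed formulas, not from simulations.

\subsection{Uniform cubic splines}

For $k=4$, the weights are
\[
1-\lambda_1=\frac{(1-u)^3}6,\qquad\lambda_2=\frac{1+3u+3u^2-2u^3}6,\qquad\lambda_3=\frac{u^3}6 .
\]
With $w=u(1-u)$, formula \eqref{eq:Phi} gives $\Phi=(1-3w^2-2w^3)/72$. Its derivatives are
\[
\Phi'=-\frac{w(1+w)(1-2u)}{12},\quad
\Phi''=-\frac{1-4w-10w^2}{12},\quad
\Phi'''=\frac{(1+5w)(1-2u)}3,\quad
\Phi^{(4)}=1-10w .
\]
Table~\ref{tab:cubic} lists the resulting errors.

\begin{table}[ht]
\centering
\begin{tabular}{lccccc}
\toprule
& pose & velocity & acceleration & jerk & snap\\
\midrule
Cumulative, in units of $\sup|\sigma|$ & $\frac7{4608}h^3$ & $\approx0.00939\,h^2$ & $\frac1{12}h$ & $\frac{\sqrt{15}}{10}$ & $\frac32h^{-1}$\\[3pt]
Corrected spline $S$ & $\bigO(h^4)$ & $\bigO(h^3)$ & $\bigO(h^2)$ & $\bigO(h)$ & $\bigO(1)$\\
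\bottomrule
\end{tabular}
\caption{Maximum errors for $k=4$ and uniform knots, with derivatives taken within segments. The first row gives the smallest possible leading terms among admissible cumulative splines with pose error $\bigO(h^3)$.}
\label{tab:cubic}
\end{table}

\subsection{Joint and split pose representations}

Let $\gamma=(R,p)$ be a rigid motion with angular velocity $\Omega$ and linear velocity $v$, both in the body frame. Its commutator term is
\[
\sigma=(\Omega\times\dot\Omega,\ \sigma_{\mathrm{tr}}),\qquad\sigma_{\mathrm{tr}}=\Omega\times\dot v+v\times\dot\Omega .
\]

\begin{corollary}\label{co:split}
In the setting of Theorem~\ref{th:exact}, let $\gamma\in C^k$ be a curve in $\SE(3)$. For every family of admissible cumulative $\SE(3)$ splines with pose error $\bigO(h^3)$, the position $p_X$ satisfies
\[
\sup|p_X-p|\ge\big(\kappa_0\sup|\sigma_{\mathrm{tr}}|-o(1)\big)h^3,\qquad
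\sup|\ddot p_X-\ddot p|\ge\big(\kappa_2\sup|\sigma_{\mathrm{tr}}|-o(1)\big)h .
\]
There are split splines in $\SO(3)\times\R^3$ with the same rotational part for which these errors are $\bigO(h^k)$ and $\bigO(h^{k-2})$.
\end{corollary}
\begin{proof}
Let $\eps_{\mathrm{tr}}$ be the translational part of $\eps$. From $X=\gamma\exp\eps$ we get $p_X-p=R(\eps_{\mathrm{tr}}+\psi(\eps))$, where $\psi$ is analytic and of second order. Since $d^s\eps/dt^s=\bigO(h^{3-s})$, this gives $p_X-p=R\eps_{\mathrm{tr}}+\bigO(h^6)$ and $\ddot p_X-\ddot p=R\ddot\eps_{\mathrm{tr}}+\bigO(h^2)$. Apply Theorem~\ref{th:exact}(b) with $\nu(\eps)=|\eps_{\mathrm{tr}}|$.

The rotational part of $X$ is a cumulative $\SO(3)$ spline. In the split representation, it can be combined with a Euclidean quasi-interpolant of $p$, which has the stated rates~\cite{deboorfix73}.
\end{proof}

Consider a car with constant speed $20\,\mathrm{m/s}$ and yaw acceleration $1\,\mathrm{rad/s^2}$, so that $|\sigma_{\mathrm{tr}}|=20\,\mathrm{m/s^3}$. For a cubic $\SE(3)$ spline with $h=0.1\,\mathrm{s}$, the leading term of the acceleration error is $1/6\,\mathrm{m/s^2}$. The rotation axis is fixed here, so the split representation has order $k$ for the whole pose, while the joint representation has order three.

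\section{Conclusions}

Raising the order of a cumulative B-spline increases its smoothness, but does not raise its convergence order above three for smooth motions with $[\omega,\dot\omega]\ne0$. We traced this to one polynomial with a positive leading coefficient, and computed the exact asymptotic error for uniform knots. The same term gives a quantitative reason to prefer the split pose representation.

The limitation belongs to the cumulative formula. With different generators and about twice as many factors, a product of exponentials reaches order $k$ on simple knots of bounded local ratio. It retains the support, the smoothness and, after a precomputation, the linear cost per query. For $k\ge5$, it remains open whether the ratio condition can be dropped and whether the precomputation can be made linear in $k$.

\begin{thebibliography}{99}
\small
\bibitem{buss01} S.~R. Buss and J.~P. Fillmore. Spherical averages and applications to spherical splines and interpolation. \emph{ACM Trans. Graph.}, 20, 2001.
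\bibitem{cao26} Z.~Cao, W.~Talbot, S.~Li, P.~Chirarattananon, F.~Gustafsson, M.~Hutter, and K.~Li. RESPLE2: Inertial-informed recursive non-uniform spline estimation for multi-sensor odometry with global refinement. arXiv:2610.37602, 2026.
\bibitem{condurache26} D.~Condurache. Arbitrary-order Hermite interpolation of rigid-motion jets via hyper-multidual quaternions. arXiv:2608.27000, 2026.
\bibitem{deboor01} C.~de Boor. \emph{A Practical Guide to Splines}. Springer, revised edition, 2001.
\bibitem{deboorfix73} C.~de Boor and G.~J. Fix. Spline approximation by quasiinterpolants. \emph{J. Approx. Theory}, 8, 1973.
\bibitem{grohs13} P.~Grohs. Quasi-interpolation in Riemannian manifolds. \emph{IMA J. Numer. Anal.}, 33, 2013.
\bibitem{ghs15} P.~Grohs, H.~Hardering, and O.~Sander. Optimal a priori discretization error bounds for geodesic finite elements. \emph{Found. Comput. Math.}, 15, 2015.
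\bibitem{haarbach18} A.~Haarbach, T.~Birdal, and S.~Ilic. Survey of higher order rigid body motion interpolation methods for keyframe animation and continuous-time trajectory estimation. In \emph{3DV}, 2018.
\bibitem{hardering20} H.~Hardering and B.~Wirth. Quartic $L^p$-convergence of cubic Riemannian splines. arXiv:2012.08289, 2020.
\bibitem{kim95} M.-J. Kim, M.-S. Kim, and S.~Y. Shin. A general construction scheme for unit quaternion curves with simple high order derivatives. In \emph{SIGGRAPH}, 1995.
\bibitem{lovegrove13} S.~Lovegrove, A.~Patron-Perez, and G.~Sibley. Spline fusion: A continuous-time representation for visual-inertial fusion with application to rolling shutter cameras. In \emph{BMVC}, 2013.
\bibitem{marthinsen99} A.~Marthinsen. Interpolation in Lie groups. \emph{SIAM J. Numer. Anal.}, 37, 1999.
\bibitem{mueller25} A.~M\"uller. Product of exponentials (POE) splines on Lie-groups: Limitations, extensions, and application to SO(3) and SE(3). arXiv:2508.10513, 2025.
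\bibitem{ovren19} H.~Ovr\'en and P.-E. Forss\'en. Trajectory representation and landmark projection for continuous-time structure from motion. \emph{Int. J. Robot. Res.}, 38, 2019. arXiv:1805.02543.
\bibitem{pennec13} X.~Pennec and V.~Arsigny. Exponential barycenters of the canonical Cartan connection and invariant means on Lie groups. In \emph{Matrix Information Geometry}. Springer, 2013.
\bibitem{ramshaw89} L.~Ramshaw. Blossoms are polar forms. \emph{Comput. Aided Geom. Design}, 6, 1989.
\bibitem{sommer20} C.~Sommer, V.~Usenko, D.~Schubert, N.~Demmel, and D.~Cremers. Efficient derivative computation for cumulative B-splines on Lie groups. In \emph{CVPR}, 2020. arXiv:1911.08860.
\bibitem{hsommer16} H.~Sommer, J.~R. Forbes, R.~Siegwart, and P.~Furgale. Continuous-time estimation of attitude using B-splines on Lie groups. \emph{J. Guid. Control Dyn.}, 39, 2016.
\bibitem{talbot24} W.~Talbot, J.~Nubert, T.~Tuna, C.~Cadena, F.~D\"umbgen, J.~Tordesillas, T.~D. Barfoot, and M.~Hutter. Continuous-time state estimation methods in robotics: A survey. arXiv:2411.03951, 2024.
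\bibitem{tirado22} J.~Tirado and J.~Civera. Jacobian computation for cumulative B-splines on SE(3) and application to continuous-time object tracking. arXiv:2201.10602, 2022.
\bibitem{wilcox67} R.~M. Wilcox. Exponential operators and parameter differentiation in quantum physics. \emph{J. Math. Phys.}, 8, 1967.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{le:rigid} (large increments)}

Suppose that the lemma fails for some $\delta$. Then there is a sequence of admissible splines with $\max_j|d_j|>\delta$ for which $X(0)^{-1}X(u)$ tends uniformly to the identity.

On $\SE(3)$, multiplying all translations by a number in $(0,1]$ is an automorphism. Applying such maps along the sequence preserves the convergence. Whenever the largest translational part of the $d_j$ exceeds one, we scale it to one. On either group, the tuples of increments are now bounded and bounded away from zero. Passing to a subsequence, we obtain a blending vector and increments $d_j$, not all zero, such that
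\[
\prod_{j=1}^m\exp\big(\lambda_j(u)d_j\big)=Z\qquad(0\le u\le1)
\]
for a constant invertible matrix $Z$.

Let $\Pi_{j,\zeta}$ be the projector onto the generalized eigenspace of the matrix $d_j$ for $\zeta\in\mathbb{C}$. It is zero unless $\zeta$ is an eigenvalue. With $n_j$ the nilpotent part of $d_j$, expanding the product gives the finite sum
\[
Z=\sum_{\zeta_1,\dots,\zeta_m}\exp\Big(\sum_j\zeta_j\lambda_j(u)\Big)\prod_j\Pi_{j,\zeta_j}\exp\big(\lambda_j(u)n_j\big).
\]
The matrix products on the right are polynomials in $u$. Because $1,\lambda_1,\dots,\lambda_m$ are linearly independent, the scalar exponents of two distinct tuples differ by a non-constant polynomial. Exponentials of such polynomials are linearly independent over $\mathbb{C}[u]$. (Divide a relation by one of them, differentiate until that term disappears, and use induction on the number of terms.)

Hence $Z$ equals the term with $\zeta_1=\dots=\zeta_m=0$. As $Z$ is invertible, each $\Pi_{j,0}$ is the identity, so each $d_j$ is nilpotent. Its skew-symmetric rotational part therefore vanishes. The $d_j$ are thus zero or pure translations, and they commute. It follows that $\sum_j\lambda_j(u)d_j$ is constant. This forces $d_j=0$ for all $j$, a contradiction. \qed

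\subsection{Proof of Lemma~\ref{le:control} (control points)}

Write $f_s(t)=\log(\gamma(s)^{-1}\gamma(t))$ and $a=f_{t_*}(t_j)$, and consider the affine map $L(y)=a+y+\frac12[a,y]$. By \eqref{eq:chart}, $a$ is $\bigO(h)$ and lies within $\bigO(h^2)$ of the line $\R\,\omega(t_*)$. If $y$ has the same two properties, then \eqref{eq:bch} and Lemma~\ref{le:collinear} give
\begin{equation}\label{eq:affine}
a*y=L(y)+\bigO(h^4).
\end{equation}
This applies to $y=f_{t_j}(t)$ for $|t-t_*|\le h$. Since $f_{t_*}=a*f_{t_j}$, we find $P_{t_*}=L\circ P_{t_j}+\bigO(h^4)$ on that interval.

Both polynomials are cubic, so their coefficients in the variable $(t-t_*)/h$ agree up to $\bigO(h^4)$. The knots $t_{j-m+1},\dots,t_j$ are bounded in that variable, and blossoming commutes with affine maps. Therefore
\[
P_{t_*}^{[j]}=L\big(P_{t_j}^{[j]}\big)+\bigO(h^4).
\]
Finally, \eqref{eq:affine} also applies to $y=P_{t_j}^{[j]}$, and for this $y$ we have $a*y=\log(\gamma(t_*)^{-1}X_j^\circ)$. \qed

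\subsection{Proof of Theorem~\ref{th:mean} (mean splines)}

Take $t_*=t_0=0$ and $g=\gamma(0)$. We may assume that the error on $[0,h]$ is at most $h^3$. If $\delta_2$ and $h$ are small, then so are $x_j=\log(g^{-1}X_j)$ for $0\le j\le m$. By the implicit function theorem, $y=\log(g^{-1}W)$ is an analytic function of $u$ and $x$.

Put $\bar x=\sum\beta_jx_j$. By \eqref{eq:bch}, the equation $\sum\beta_j\big((-y)*x_j\big)=0$ reads
\[
\bar x-y-\tfrac12[y,\bar x]+\tfrac1{12}[y,[y,\bar x]]-\tfrac1{12}\sum_j\beta_j[x_j,[x_j,y]]=\bigO(|x|^4).
\]
This gives first $y-\bar x=\bigO(|x|^2)$, then $y-\bar x=\bigO(|x|^3)$, and finally
\begin{equation}\label{eq:meanexp}
y=\bar x-\tfrac1{12}\sum_j\beta_j[x_j,[x_j,\bar x]]+R(x),
\end{equation}
where $R(x)=\bigO(|x|^4)$ vanishes on collinear tuples.

The proof of \eqref{eq:stable} applies to $x\mapsto y$ as well. Let $\xi_j$ and $\eta_j$ be the coefficients of $u$ and $u^2/2$ in the basis $\beta_j$, and put $x_j^*=\xi_jh\omega(0)+\eta_jh^2\dot\omega(0)$. Both $x$ and $x^*$ give curves $y$ within $\bigO(h^3)$ of $f$, so $x=x^*+\bigO(h^3)$. Consequently,
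\[
[x_j,\bar x]=h^3\big(\xi_ju^2/2-\eta_ju\big)\,\sigma(0)+\bigO(h^4).
\]
By Lemma~\ref{le:collinear}, $R(x)=\bigO(h^5)$. Moreover, $f$ is within $\bigO(h^5)$ of a polynomial of degree $4\le m$. Thus \eqref{eq:meanexp} gives
\begin{equation}\label{eq:meanerr}
y-f=p-\frac{h^4}{12}\,\Psi\,[\omega(0),\sigma(0)]+\bigO(h^5),\qquad
\Psi=\frac{u^2}2\sum_j\beta_j\xi_j^2-u\sum_j\beta_j\xi_j\eta_j,
\end{equation}
for some polynomial $p$ of degree at most $m$.

It remains to show that $\Psi$ has degree greater than $m$. Let $V_j$ be the variance of the $m$ normalized knots $s_{j-m+1},\dots,s_j$. Their mean is $\xi_j$, and the mean of their products over distinct pairs is $2\eta_j$. Hence $\xi_j^2-2\eta_j=V_j/(m-1)$. For $j<m$ these knots are consecutive integers, and for $j=m$ they are $1,\dots,m-1,m+1$. So $V_0=\dots=V_{m-1}<V_m$, and
\[
\sum_j\beta_j\xi_j^2=u^2+\frac{V_0}{m-1}+\frac{V_m-V_0}{m-1}\,\beta_m .
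\]
Since $\beta_m$ is a positive multiple of $u^m$ and $m>2$, the polynomial $\Psi$ has degree $m+2$. Its distance from the polynomials of degree at most $m$ is therefore positive. By \eqref{eq:J}, $|y-f|\le2\Delta(\gamma,W)$ for small $h$. Applying a linear functional to \eqref{eq:meanerr}, as in the proof of Theorem~\ref{th:barrier}, completes the proof. \qed

\end{document}
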